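# Smoothing Away Poor Local Optima in Random Max-Cut and Max-$k$-XOR of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing methods for binary optimization add a penalty to the multilinear extension of the objective and apply local ascent. The penalty is usually varied over time, since convex landscapes lose the binary problem while exact ones trap the iterates. We show that for random problems of large degree one fixed penalty suffices.

For the Sherrington–Kirkpatrick model, and for Max-Cut on Erdős–Rényi graphs of large constant degree, we construct a smooth penalty that vanishes on binary points and does not depend on the instance. With high probability, *every* approximate second-order stationary point of the penalized objective rounds to a solution whose advantage over a random assignment is within a factor $1-\varepsilon$ of optimal. For pure $p$-spin models and randomly signed Max-$k$-XOR of large degree, every such point reaches the value of optimal incremental message passing, up to $\varepsilon$. For general Boolean predicates, ascent from the center of the cube reaches the corresponding value for the nonlinear part of the predicate.

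The bounds for constraint satisfaction hold on arbitrary regular hypergraphs of large degree and bounded codegree, with a penalty that depends only on the hypergraph. They survive adversarial re-signing of a small constant fraction of the constraints, and are attained in polynomial time.

## 1 Introduction

We study the binary optimization problem

$$\max_{s\in\{-1,1\}^n}F(s),\tag{1}$$

where $F$ is a polynomial of bounded degree. Max-Cut, Max-$k$-SAT and Ising spin glasses all have this form. Let $f$ be the multilinear extension of $F$ to $Q=[-1,1]^n$. It has the same maximum as $F$, but it inherits the local optima of $F$. In the Sherrington–Kirkpatrick (SK) model, the expected number of single-flip local optima is exponential in $n$. This count is dominated by points of value about $0.506n$ [1], whereas the maximum is $(P_*+o(1))n$, with $P_*\approx0.7632$ the Parisi constant.

Continuous heuristics try to avoid these traps by adding a penalty and changing it gradually [11, 21]. The primal-dual method PDBO of Liu, Wang, Ma, Jiang, Wu and Yang [17] uses one multiplier per coordinate. In our coordinates, its Lagrangian with the quadratic constraint function is

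$$L(s,y)=f(s)+\tfrac12\sum_i y_i(1-s_i^2).\tag{2}$$

Their analysis shows that the iterates become binary, but gives no bound on the objective. They explain the observed solution quality by a landscape that has a single basin at first and enforces integrality later. This raises a basic question about smoothing: *can one extension of $F$ be exact on binary points and free of poor local optima at the same time?* Since approximate second-order stationary points can be found efficiently, a useful positive answer cannot be expected in the worst case. We give one for random instances.

Earlier guarantees of this kind concern the semidefinite relaxation. Mei et al. [19] proved that all local maxima of its low-rank factorization are nearly optimal for the relaxation. On the SK model, however, hyperplane rounding of the relaxation gives only $2/\pi\approx0.6366$.

The value $P_*$ has been reached by algorithms that follow a carefully designed trajectory. After Subag's Hessian ascent on the sphere [22], Montanari [20] introduced incremental message passing for the SK model, under a hypothesis since proved by Lopatto [18]. The method extends to mixed $p$-spin models [7], locally treelike graphs [8] and random constraint satisfaction problems with even predicates [4].

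The closest work to ours is the potential Hessian ascent of Jekel, Sandhu and Shi [13]. They add to the SK objective a time-dependent potential derived from the generalized TAP free energy [5], and analyze one random path of prescribed Hessian steps from the origin. We use the stochastic control problem of [20, 7], and we take from [22, 13] the idea of controlling the Hessian at all points at once. What is new is a fixed penalty for which no trajectory needs to be prescribed.

Our contributions are as follows.

- **An Extension without Poor Local Optima.** For homogeneous objectives built from many small independent terms, we construct a fixed smooth extension all of whose approximate second-order stationary points attain the message-passing value, up to $\varepsilon$, after rescaling (Theorem 3.5). For the SK model and random Max-Cut of large degree, this value is the optimum.
- **Objectives of Any Degree.** Without homogeneity, the same value is attained by every such point that is at least as high as the center of the cube (Theorem 3.4). Linear terms are allowed but do not contribute to the bound.
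- **Worst-Case Structure and Corruption.** Only the signs of a constraint satisfaction instance need to be random, and a small constant fraction of them may then be changed adversarially (Corollary 4.3). We know of no earlier algorithm with this guarantee. The worst-case results of Barak et al. [3] give an advantage of the same order in related settings, without this constant.

## 2 Preliminaries

A *penalty* is a smooth function on $Q$ that vanishes on $\{-1,1\}^n$. If $V$ is a penalty, then $f+V$ is an extension of $F$. We normalize $f(0)=0$, so $f$ measures the advantage over a uniformly random assignment. Any $s\in Q$ can be *rounded* to a binary point of value at least $f(s)$: since $f$ is affine in each coordinate, we move the coordinates one at a time to the better endpoint.

We write $A_I$ for the principal submatrix of $A$ on $I$, and $\|A\|_F$, $\|A\|_*$ for its Frobenius and nuclear norms.

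**Definition 2.1 (Stationary Point).** A point $s\in Q$ is *$\delta$-stationary* for $\Psi$ if

1. $\langle\nabla\Psi(s),z-s\rangle\le\delta n$ for all $z\in Q$, and
2. $(\nabla^2\Psi(s))_I\preceq\delta\,\mathrm{Id}$ for $I=\{i:|s_i|\le1-\delta\}$.

Every local maximum on $Q$ is $\delta$-stationary for all $\delta>0$.

Throughout, fix $k\ge2$, $\Lambda\ge1$ and a nonzero polynomial $\xi(t)=\sum_{p=2}^kc_pt^p$ with $c_p\ge0$. All constants may depend on them.

**Definition 2.2 (Diffuse Objective).** Let $0<\tau\le1$. A finite sum $h=\sum_ah_a$ of independent random polynomials is *$\tau$-diffuse* if the following hold.

- **(D1)** Each term has the form $h_a(s)=\sum_{S\subseteq e_a,\,|S|\ge2}\hat h_a(S)\prod_{i\in S}s_i$, where $e_a$ is a deterministic set of at most $k$ variables. Its coefficients are centered, pairwise uncorrelated and at most $\tau$ in absolute value.
- **(D2)** With $v_a=\sum_S\mathbb E\hat h_a(S)^2$, we have $\sum_{a:\,i\in e_a}v_a\le\Lambda$ for all $i$, and $\kappa_{ij}:=\sum_{a:\,i,j\in e_a}v_a\le\tau$ for all $i\ne j$.
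- **(D3)** With $w_S=\sum_a\mathbb E\hat h_a(S)^2$, we have $\sum_{S\ni i}(|S|-1)w_St^{|S|-2}\ge\xi''(t)-\tau$ for all $i$ and $t\in[0,1]$.

For $i\neq j$, the entry $\partial_i\partial_jh(s)$ has variance

$$\sigma_{ij}(s)=\sum_{S\supseteq\{i,j\}}w_S\prod_{l\in S\setminus\{i,j\}}s_l^2.$$

Put $\sigma_{ii}=\kappa_{ii}=0$. On $Q$ we have $\sigma_{ij}\le\kappa_{ij}$, and $\sum_j\kappa_{ij}\le k\Lambda$.

**Definition 2.3 (Corruption).** A multilinear $f$ with $f(0)=0$ is a *$\tau$-corruption* of $h$ if $\|\nabla^2(f-h)(s)\|_F^2\le\tau n$ for all $s\in Q$. It may depend on $h$ in any way, and its linear part is unrestricted.

**Definition 2.4 (Message-Passing Value [20, 7]).** Let $B$ be a Brownian motion. Set

$$\mathrm{ALG}(\xi)=\sup\int_0^T\sqrt{\xi''(t)}\;\mathbb E|U_t|\,dt.$$

The supremum is over $T\le1$ and progressively measurable $U$ such that $\mathbb EU_t^2=1$ and $|\int_0^tU\,dB|\le1$ for all $t\le T$.

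For the SK model, $\xi(t)=t^2/2$. Montanari [20, Section 3] constructs feasible controls whose values tend to $P_*$, assuming that the Parisi measure at every large inverse temperature has an interval $[0,q]$ as its support. Lopatto [18, Theorem 1.1] proves this assumption. Hence

$$\mathrm{ALG}(t^2/2)\ge P_*.\tag{3}$$

We need the control in a smooth feedback form. All proofs are in Appendix A.

**Lemma 2.5.** For every $\varepsilon>0$ there are $T,\theta>0$, a smooth compactly supported $u:\mathbb R^2\to[0,\infty)$ with $u(q,x)=0$ for $|x|\ge1-\theta$, and a solution of

$$dZ_t=u(q_t,Z_t)\,dB_t,\qquad Z_0=0,\qquad q_t=\mathbb EZ_t^2,$$

such that

$$\int_0^T\mathbb Eu(q_t,Z_t)\,\big(\xi''(q_t)\,\mathbb Eu(q_t,Z_t)^2\big)^{1/2}dt\ge\mathrm{ALG}(\xi)-\varepsilon/2.$$

## 3 Methodology

Section 3.1 bounds the multipliers that can make (2) locally concave. Section 3.2 builds a penalty that is too weak to meet this bound wherever it is large. Section 3.3 removes the dependence on the starting point, and Section 3.4 gives the algorithm.

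### 3.1 A Lower Bound on the Multipliers

The Hessian of (2) in $s$ is $\nabla^2f(s)-\operatorname{diag}(y)$. It can be nearly negative semidefinite only if $y$ is large.

**Proposition 3.1.** For all $K\ge1$ and $\varepsilon>0$ there are $\delta,\tau>0$ and $n_0$ such that every $\tau$-diffuse $h$ with $n\ge n_0$ has the following property with probability at least $1-e^{-n}$. Let $s\in Q$, $I\subseteq[n]$ and $y\in[-K,K]^n$, and let $\Delta$ be symmetric with $\|\Delta\|_F^2\le\delta n$. If

$$(\nabla^2h(s)+\Delta-\operatorname{diag}y)_I\preceq\delta\,\mathrm{Id},$$

then every $z\in[0,K]^n$ supported on $I$ satisfies

$$\sum_iy_iz_i^2\ge2\sum_iz_i\Big(\sum_j\sigma_{ij}(s)z_j^2\Big)^{1/2}-\varepsilon n.\tag{4}$$

This is an inequality form of the free-probability formula for a spectral edge [16], and its proof uses the usual self-consistent resolvent equation (see [2]). The important feature is that it holds for all $s,I,y,\Delta$ on one event.

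### 3.2 The Penalty

Fix $\varepsilon>0$, take $u,T,\theta$ from Lemma 2.5, and let $\gamma>0$ be small. Put $q(s)=\|s\|_2^2/n$ and $u_i(s)=u(q(s),s_i)$. Consider the diffusion

$$dM_i=u_i(M)\,dB_i\quad(i\in[n]),\qquad\text{with generator}\quad\mathcal L=\tfrac12\sum_iu_i^2\partial_i^2,\tag{5}$$

driven by independent Brownian motions. It never leaves $Q$. With $\omega(b)=\sqrt{b+\gamma^2}-\gamma$, define

$$\Gamma(s)=\sum_iu_i(s)\,\omega\Big(\sum_j\sigma_{ij}(s)u_j(s)^2\Big),\qquad V(s)=\mathbb E\Big[\int_0^Te^{-\gamma t}\,\Gamma(M_t)\,dt\;\Big|\;M_0=s\Big].\tag{6}$$

Informally, $\Gamma$ is the rate of improvement that (4) guarantees, and $V(s)$ is the improvement still available from $s$. The function $V$ depends on the variances $w_S$ but not on the realization of $h$.

**Proposition 3.2.** There are $\gamma>0$ and $C$, independent of $n$ and $\tau$, such that the following hold on $Q$.

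- **(a)** $V$ is a nonnegative penalty, and $\mathcal LV\ge\gamma V-\Gamma$.
- **(b)** $|\partial_iV|+\sum_j|\partial_i\partial_jV|\le C$ for all $i$, and $\sum_{i\ne j}(\partial_i\partial_jV)^2\le C(\tau n+1)$.
- **(c)** $V(0)\ge(\mathrm{ALG}(\xi)-\varepsilon)n$ if $\tau$ is small and $n$ is large.

By (b), the Hessian of $f+V$ is close to that of the Lagrangian (2) with the multipliers $y_i=-\partial_i^2V(s)$. By (a), these multipliers violate (4) unless $V(s)$ is small. This gives the following statement.

**Proposition 3.3.** For every $\varepsilon'>0$ there are $\delta,\tau>0$ and $n_0$ such that every $\tau$-diffuse $h$ with $n\ge n_0$ has the following property with probability at least $1-e^{-n}$. Let $s\in Q$, $I=\{i:|s_i|\le1-\theta\}$ and $\lambda\in[0,1]$, and let $\Delta$ be symmetric with $\|\Delta\|_F^2\le\delta n$. Then

$$(\nabla^2h(s)+\Delta+\lambda\nabla^2V(s))_I\preceq\delta\,\mathrm{Id}\quad\Longrightarrow\quad\lambda V(s)\le\varepsilon'n.$$

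An ascent method therefore cannot stop until it has converted almost all of $V$ into objective value.

**Theorem 3.4 (Ascent from the Center).** For every $\varepsilon>0$ there are $\delta,\tau>0$ and $n_0$ such that the following holds. For every $\tau$-diffuse $h$ with $n\ge n_0$ there is a penalty $V$, depending on $h$ only through the variances $w_S$, with this property. With probability at least $1-e^{-n}$, for all $\tau$-corruptions $f$ of $h$, every $\delta$-stationary point $s$ of $f+V$ with $(f+V)(s)\ge(f+V)(0)$ satisfies

$$f(s)\ge(\mathrm{ALG}(\xi)-\varepsilon)n.$$

### 3.3 Removing All Poor Local Optima

The extension $f+V$ can still have poor local maxima at vertices. Suppose now that $f$ is homogeneous of degree $p$. If $\max F>\ell n$, the function $f(s)+\ell n(1-\|s\|_\infty^p)$ has no local maximum with $f(s/\|s\|_\infty)<\ell n$, because any such point is improved by shrinking it. This alone is of no algorithmic use, since leaving the origin is then as hard as the original problem. The penalty $V$ supplies a way out of the origin, so we combine the two.

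Assume $\varepsilon<\mathrm{ALG}(\xi)/4$. By Proposition 3.2(b), there is a constant $\rho_0\in(0,1)$ such that $V(s)\ge V(0)-\varepsilon n/2$ whenever $\|s\|_\infty\le\rho_0$. Let $\psi:[0,1]\to[0,1]$ be smooth, equal to $1$ near $0$, and equal to $1-x^p$ for $x\ge\rho_0/2$. Put $\ell=\mathrm{ALG}(\xi)-3\varepsilon$ and $r=2\lceil\log^2n\rceil$, and define

$$N(s)=\Big(\frac1n\sum_is_i^r\Big)^{1/r},\qquad R(s)=\ell n\,\psi(N(s)),\qquad W(s)=\log\frac{e^{V(s)-\varepsilon n}+e^{R(s)}}{e^{-\varepsilon n}+1}.\tag{7}$$

Then $W$ is a penalty. Our main result needs no assumption on how a stationary point was reached.

**Theorem 3.5 (All Stationary Points).** For every $p\in\{2,\dots,k\}$ and $\varepsilon>0$ there are $\delta,\tau>0$ and $n_0$ such that the following holds. For every $\tau$-diffuse $h$ with $n\ge n_0$ there is a penalty $W$, depending on $h$ only through the variances $w_S$, with this property. With probability at least $1-e^{-n}$, for all $\tau$-corruptions $f$ of $h$ that are homogeneous of degree $p$, **every** $\delta$-stationary point $s$ of $f+W$ is nonzero and satisfies

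$$f\big(s/\|s\|_\infty\big)\ge(\mathrm{ALG}(\xi)-\varepsilon)n.$$

When we round a stationary point of $f+W$, we first rescale it to $s/\|s\|_\infty\in Q$.

### 3.4 Convergence Analysis

Let $\Psi$ be $f+V$ or $f+W$. Let $\Theta\ge1$ bound $|\Psi|$ and the operator norms of its second and third derivatives on $Q$. Any ascent method that finds stationary points can be used. The following standard one is enough.

> **Algorithm 1.** Start from a point $s\in Q$ (from $s=0$ if $\Psi=f+V$), and repeat:
>
> 1. Let $z=\operatorname{sign}\nabla\Psi(s)$. If $\langle\nabla\Psi(s),z-s\rangle>\delta n$, set $s\leftarrow s+\frac{\delta}{4\Theta}(z-s)$.
> 2. Otherwise, if the matrix in Definition 2.1(2) has an eigenvalue above $\delta$, take a corresponding unit eigenvector $v$ with $\langle\nabla\Psi(s),v\rangle\ge0$ and set $s\leftarrow s+\frac\delta\Theta v$.
> 3. Otherwise, stop and round $s$.

**Proposition 3.6.** Algorithm 1 stops at a $\delta$-stationary point after $O(\Theta^3/\delta^3)$ steps and never decreases $\Psi$. Suppose $\varepsilon$ is fixed and $f$ has degree at most $k$ and polynomially bounded coefficients. Then such a point can be found with high probability in polynomial time, in real arithmetic with unit-cost evaluation of the fixed functions $u$ and $\psi$.

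## 4 Applications

### 4.1 Max-Cut

For a graph $G$ and a parameter $d$, let $f_G(s)=-d^{-1/2}\sum_{ij\in E(G)}s_is_j$. A binary point $s$ cuts $|E(G)|/2+\sqrt d\,f_G(s)/2$ edges.

**Corollary 4.1.** For every $\varepsilon>0$ there are $\delta,\eta>0$ and $d_0$ such that the following holds for every fixed $d\ge d_0$ and all large $n$. There is a penalty $W$, depending only on $(n,d,\varepsilon)$, such that $G\sim G(n,d/n)$ has this property with probability at least $1-e^{-n}$. For every graph $G'$ obtained from $G$ by adding or deleting at most $\eta dn$ edges, every $\delta$-stationary point of $f_{G'}+W$ rounds to a cut of $G'$ of size at least

$$\frac{|E(G')|}2+(P_*-\varepsilon)\frac{\sqrt d}2\,n.$$

With high probability, the maximum cut of $G$ is $|E(G)|/2+(P_*+o_d(1))\sqrt d\,n/2$ [6]. So for $G'=G$, every local optimum rounds to a near-optimal cut, and the constant $P_*$ cannot be improved. Since $\eta$ does not depend on $d$, the adversary may change far more edges than the whole advantage of order $\sqrt d\,n$.

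### 4.2 Spin Glasses

The mixed Ising model with mixture $\xi$ has an independent coefficient of law $\mathcal N(0,c_p\,p!/n^{p-1})$ for each set of $p$ variables.

**Corollary 4.2.** For this model, the conclusion of Theorem 3.4 holds with probability $1-o(1)$. For the pure $p$-spin model, so does that of Theorem 3.5. In particular, for every $\varepsilon>0$ the SK model admits a $\delta>0$ and an instance-independent penalty $W$ such that, with high probability, every $\delta$-stationary point of $f+W$ rounds to a point of value at least $(1-\varepsilon)\max F$.

### 4.3 Constraint Satisfaction on Arbitrary Regular Hypergraphs

Let $P:\{-1,1\}^k\to\{0,1\}$ be a predicate for which $\xi_P(t)=\sum_{|S|\ge2}\hat P(S)^2t^{|S|}$ is nonzero. For $k$-XOR, $\xi_P(t)=t^k/4$. For $k$-SAT, $\xi_P(t)=4^{-k}((1+t)^k-1-kt)$.

Call a list of $m=dn$ ordered $k$-tuples of distinct variables *$(d,L)$-regular* if each variable occurs $d$ times in each position and any two variables share at most $L$ tuples.

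**Corollary 4.3.** For all $P$, $L$ and $\varepsilon>0$ there are $\delta,\eta>0$, $d_0$ and $n_0$ such that the following holds. Fix any $(d,L)$-regular list with $d\ge d_0$ and $n\ge n_0$. Apply $P$ to each tuple with independent uniform literal signs. An adversary who sees the instance then changes the signs in at most $\eta m$ constraints. With high probability, Algorithm 1 finds in polynomial time an assignment satisfying at least a fraction

$$\hat P(\emptyset)+\frac{\mathrm{ALG}(\xi_P)-\varepsilon}{\sqrt d}$$

of the modified constraints. For $k$-XOR, every $\delta$-stationary point of $f+W$ rounds to such an assignment, where $f$ extends the number of satisfied constraints, centered and divided by $\sqrt d$.

### 4.4 Discussion

**Optimality.** Beyond the quadratic case, $\mathrm{ALG}(\xi)$ can be smaller than the optimum. It equals the extended Parisi value whenever the variational problem defining that value has a minimizer [7]. For even $\xi$, no Lipschitz algorithm exceeds the extended Parisi value [10]. An efficiently computable smooth penalty that improved on our constant would therefore give an algorithm beating message passing. We do not prove that none exists. Our bounds also make no use of linear terms, so we do not claim that they are best possible for uncorrupted random $k$-SAT.

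**Corruption.** We measure value on the corrupted objective, whose optimum may be larger than that of the original. Ivkov and Schramm [12] study a different and incomparable model, in which a small principal submatrix is changed arbitrarily and the aim is to recover the uncorrupted message-passing output.

**Relation to PDBO.** Our theorems concern the smoothing framework of [17], not its particular update rule. The multipliers $-\partial_i^2V(s)$ are functions of the current point, and each depends weakly on all coordinates. This dependence takes the place of the dual iteration.

## 5 Conclusions

For the SK model and random Max-Cut of large degree, poor local optima can be removed by a single instance-independent penalty that leaves all binary values unchanged. The same construction reaches the message-passing value for diffuse objectives of any fixed degree, including ones with adversarial structure and corruptions. Three questions remain open: whether a separable penalty can do the same, whether the running time can be made nearly linear, and whether the unmodified PDBO iteration attains $P_*$.

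## A Proofs

Constants $C$ may change from line to line. They never depend on $n$, $\tau$, $\delta$ or $\varepsilon'$.

### A.1 Proof of Lemma 2.5

For a square-integrable control $U$ with $X=\int U\,dB$, put

$$\mathcal J(U)=\int\mathbb E|U_t|\,\big(\xi''(\mathbb EX_t^2)\,\mathbb EU_t^2\big)^{1/2}dt.$$

This functional is uniformly continuous on bounded subsets of $L^2(dt\times\mathbb P)$. On the controls of Definition 2.4 it equals the objective, since there $\mathbb EX_t^2=t$. We start from a nearly optimal control and modify it three times, each time losing arbitrarily little in $\mathcal J$.

*Step 1: a bounded control.* Multiply $U$ by a constant $c_0<1$ close to $1$. Approximate the result in $L^2$ by a bounded continuous adapted $U'$ with $U'_0=0$. Let $\chi$ be a smooth cutoff supported in $(-1,1)$ and equal to $1$ near $[-c_0,c_0]$, and solve $dX=\chi(X)U'dB$. By Doob's inequality, the probability that the cutoff ever acts tends to zero as $U'\to c_0U$. Hence $\chi(X)U'\to c_0U$ in $L^2$.

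We may thus assume that $U$ is bounded and continuous and that $|X|\le c<1$. After a time shift, which increases $T$ by one, we may also assume $U=0$ on $[0,1]$.

*Step 2: a Markov control.* Let $Y=X+\nu B'$, where $B'$ is an independent Brownian motion and $\nu>0$. Set

$$a(t,x)=\mathbb E[U_t^2+\nu^2\mid Y_t=x]=\nu^2+\frac{\mathbb E\,U_t^2e^{-(x-X_t)^2/(2\nu^2t)}}{\mathbb E\,e^{-(x-X_t)^2/(2\nu^2t)}}.$$

This function is continuous, at least $\nu^2$, and bounded uniformly in $\nu\le1$. It equals $\nu^2$ for $t\le1$. It is Lipschitz in $x$, because $\partial_xa$ is a conditional covariance of $U_t^2$ and $X_t/(\nu^2t)$.

Gyöngy's theorem [9] applies to Itô processes with bounded, uniformly elliptic coefficients. It shows that the solution of $dZ=\sqrt{a(t,Z)}\,dB$, $Z_0=0$, has the same one-time marginals as $Y$. Jensen's inequality gives $\mathbb E\sqrt{a(t,Z_t)}\ge\mathbb E|U_t|$. The two second moments in $\mathcal J$ do not decrease, and $\xi''$ is nondecreasing. So $\mathcal J$ does not decrease.

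*Step 3: smooth feedback.* The submartingale $(|Z_t|-c)_+$ has expectation $O(\nu)$. So $Z$ leaves a fixed neighborhood of $[-c,c]$ before time $T$ with probability $O(\nu)$. Multiply $\sqrt a$ by a smooth cutoff that equals $1$ on such a neighborhood and is positive exactly on $(-1+\theta,1-\theta)$. For small $\nu$ this changes $\mathcal J$ arbitrarily little. By $L^2$ stability of Lipschitz SDEs, so does mollifying $\sqrt a$, after extending it as a constant in $t$ outside $[0,T]$.

We obtain a smooth coefficient $v(t,x)$ that is positive exactly for $|x|<1-\theta$. The solution stays in this open interval, because solutions with different starting points never meet. By Itô's formula, $q_t=\mathbb EZ_t^2$ is smooth, with derivative $\mathbb Ev(t,Z_t)^2>0$. Extend its inverse $t(q)$ smoothly to $\mathbb R$. Let $u(q,x)$ be $v(t(q),x)$ times a cutoff in $q$ that equals $1$ on $[0,1]$. ∎

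### A.2 Proof of Proposition 3.1

Let $\nu\in(0,1)$ be small, and define $\delta$ by $3\sqrt\delta=\nu^{10}$. Here $C$ may depend on $K$ but not on $\nu$. For a deterministic triple $(s,I,y)$ put

$$H_a=(\nabla^2h_a(s))_I,\qquad H=\sum_aH_a,\qquad A=H-(\operatorname{diag}y)_I,\qquad\Phi(s,I,y)=\operatorname{tr}A_+,$$

where $A_+$ is the positive part. The $H_a$ are independent and centered, have zero diagonal, and are supported on $e_a\times e_a$. They satisfy $\|H_a\|_F\le C\tau$ and $\mathbb E\|H_a\|_F^2\le Cv_a$. Also $\sum_av_a\le\Lambda n$.

**Step 1: uniform concentration.** For a nonempty set $\mathcal X$ of symmetric matrices of operator norm at most $1$, let $S_{\mathcal X}=\sup_{X\in\mathcal X}\sum_a\langle H_a,X\rangle$. Suppose all summands are bounded by $\beta$ and all sums have variance at most $v$. The inequalities of Klein and Rio [14, Theorems 1.1 and 1.2] give

$$\mathbb P(|S_{\mathcal X}-\mathbb ES_{\mathcal X}|\ge x)\le2\exp\Big(-\frac{x^2}{2v+4\beta\,\mathbb ES_{\mathcal X}+3\beta x}\Big).$$

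We may take $\beta=C\tau$. The variance is at most $C\sum_{ij}\kappa_{ij}X_{ij}^2\le C\tau n$. Moreover $\mathbb ES_{\mathcal X}\le\sqrt n\,\mathbb E\|H\|_F\le Cn$. So for $0<\alpha\le1$,

$$\mathbb P(|S_{\mathcal X}-\mathbb ES_{\mathcal X}|\ge\alpha n)\le2e^{-\alpha^2n/(C\tau)}.\tag{8}$$

Now $\Phi=\max_{0\preceq X\preceq\mathrm{Id}}(\langle H,X\rangle-\sum_iy_iX_{ii})$. Split the feasible set into at most $3K/\alpha$ classes, on each of which $\sum_iy_iX_{ii}$ varies by at most $\alpha n$. Apply (8) to each class. Outside an event of probability $(6K/\alpha)e^{-\alpha^2n/(C\tau)}$, the variable $\Phi$ is within $2\alpha n$ of a deterministic number. Since $\mathbb E\Phi^2\le Cn^2$, it is then within $5\alpha n$ of $\mathbb E\Phi$ for large $n$.

To pass to all triples we need continuity. Apply (8) with $I=[n]$, $\alpha=1$ and $\mathcal X$ the whole unit ball, at each vertex of $Q$. For small $\tau$, with probability at least $1-e^{-2n}$ we have $\|\nabla^2h\|_*\le Cn$ at all vertices. By multilinearity the bound holds on all of $Q$.

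A polynomial map of degree at most $k$ that is bounded by $b$ on $Q$ is $C_kb$-Lipschitz on $Q$ for $\|\cdot\|_\infty$. This follows from equivalence of norms on univariate polynomials, used first along lines through the origin to bound the map on $3Q$, and then along arbitrary lines. Thus $\Phi$ is $Cn$-Lipschitz in $(s,y)$ for $\|\cdot\|_\infty$. So is $\mathbb E\Phi$, because

$$\mathbb E\|\nabla^2h(s)-\nabla^2h(s')\|_F^2\le Cn\|s-s'\|_\infty^2.$$

Take $\alpha=\delta/C$ and a union bound over all $I$ and a grid of mesh $\alpha$ for $(s,y)$. This involves at most $(C/\alpha)^{2n}$ triples. For small $\tau$ and large $n$, with probability at least $1-e^{-n}$,

$$\mathbb E\Phi(s,I,y)\le\Phi(s,I,y)+\delta n\quad\text{for all }(s,I,y).$$

Under the hypothesis of the proposition, $\Phi\le\delta n+\|\Delta\|_*\le(\delta+\sqrt\delta)n$. It therefore suffices to prove (4) for every *deterministic* triple with

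$$\mathbb E\Phi(s,I,y)\le\nu^{10}n.\tag{9}$$

Fix such a triple. From now on, all coordinate indices range over $I$.

**Step 2: the resolvent equation.** Put $\zeta=\nu+\mathrm i\nu^4$, $G=(\zeta-A)^{-1}$ and $g_i=\mathbb EG_{ii}$. We claim that

$$\sum_i\Big|\Big(\zeta+y_i-\sum_j\sigma_{ij}g_j\Big)g_i-1\Big|\le C_\nu\sqrt\tau\,n.\tag{10}$$

Let $G^a$ be the resolvent with $H_a$ removed. It is independent of $H_a$. Both resolvents are symmetric and have norm at most $\nu^{-4}$, and

$$G=G^a+G^aH_aG^a+G^aH_aG^aH_aG,\qquad\|G-G^a\|\le C_\nu\tau.\tag{11}$$

We have $(\zeta+y_i)G_{ii}-1=\sum_{a:\,i\in e_a}(H_aG)_{ii}$. Inserting (11), using independence, and then replacing $G^a$ by $G$ gives

$$\mathbb E(H_aG)_{ii}=\sum_{j,l,m\in e_a}\mathbb E[(H_a)_{ij}(H_a)_{lm}]\;\mathbb E[G_{jl}G_{mi}]+O_\nu(\tau v_a).$$

Summed over $a$, the terms with $(l,m)=(j,i)$ give $\sum_j\sigma_{ij}\mathbb E[G_{jj}G_{ii}]$. Every other term contains an off-diagonal entry of $G$ with both indices in $e_a$. Their absolute values, summed over $i$ and $a$, total at most

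$$C_\nu\sum_{j\ne l}\kappa_{jl}\,\mathbb E|G_{jl}|\le C_\nu\|\kappa\|_F\sqrt n\le C_\nu\sqrt\tau\,n.$$

Next, the Efron–Stein inequality, (11) and the zero diagonal of $H_a$ give

$$\begin{aligned}\sum_i\operatorname{Var}G_{ii}&\le\sum_a\sum_i\mathbb E|G_{ii}-G^a_{ii}|^2\\&\le C_\nu\sum_av_a\Big(\tau^2+\sum_{j\ne l\in e_a}\mathbb E\sum_i|G^a_{ij}|^2|G^a_{il}|^2\Big)\\&\le C_\nu\tau n+C_\nu\sum_{j\ne l}\kappa_{jl}\,\mathbb E\sum_i|G_{ij}|^2|G_{il}|^2\;\le\;C_\nu\tau n.\end{aligned}$$

The third inequality holds because each column of $G^a$ is within $C_\nu\tau$ of that of $G$ in Euclidean norm. The last uses $\kappa_{jl}\le\tau$. Since $\sigma$ has bounded row sums, replacing $\mathbb E[G_{jj}G_{ii}]$ by $g_jg_i$ costs $C_\nu\tau n$ in total. This proves (10).

**Step 3: a positive real solution.** Let $\mu_i$ be the expected spectral measure of $A$ at coordinate $i$, so that $g_i=\int(\zeta-x)^{-1}d\mu_i(x)$. With $x_\pm=\max(\pm x,0)$, put

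$$g_i'=\int\frac{d\mu_i(x)}{\zeta+x_-},\qquad m_i=\int\frac{d\mu_i(x)}{\nu+x_-}.$$

By (9), $\sum_i\int x_+\,d\mu_i\le\nu^{10}n$. Hence

$$\sum_i|g_i-g_i'|\le\nu^5n,\qquad|g_i'-m_i|\le\nu^2,\qquad|g_i|\le\nu^{-4},\qquad|g_i'|,\,m_i\le\nu^{-1}.$$

In (10), first replace $g$ by $g'$, and then $(\zeta,g')$ by $(\nu,m)$. Each replacement changes the sum by at most $C\nu n$. For small $\tau$ we obtain

$$\sum_i\Big|\Big(\nu+y_i-\sum_j\sigma_{ij}m_j\Big)m_i-1\Big|\le C\nu n.$$

Since $\int x^2d\mu_i\le K^2+k\Lambda$, Jensen's inequality gives $m_i\ge1/C$. Multiply the $i$-th term by $z_i^2/m_i$ and use the symmetry of $\sigma$:

$$\sum_iy_iz_i^2\ge\sum_i\Big(\frac{z_i^2}{m_i}+m_i\sum_j\sigma_{ij}z_j^2\Big)-C\nu n.$$

With $\nu=\varepsilon/C$, the arithmetic–geometric mean inequality gives (4). ∎

### A.3 Proof of Proposition 3.2

**(a)** The coefficients $u_i$ and the function $\Gamma$ are smooth and compactly supported on $\mathbb R^n$. So (5) has a smooth flow, and we may differentiate under the expectation [15]. In particular $V$ is smooth. It is nonnegative because $\Gamma$ is. At a vertex, the process is constant and $\Gamma=0$, so $V=0$.

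Let $P_t$ be the semigroup of (5). Then $\mathcal LP_t\Gamma=\partial_tP_t\Gamma$, and integration by parts gives

$$\mathcal LV=\gamma V-\Gamma+e^{-\gamma T}P_T\Gamma\ge\gamma V-\Gamma.$$

**(b)** *Derivatives of $\Gamma$.* Write $\Gamma(s)=\tilde\Gamma(q(s),s)$, where

$$\tilde\Gamma(q,s)=\sum_iu(q,s_i)\,\omega(b_i(q,s)),\qquad b_i(q,s)=\sum_j\sigma_{ij}(s)u(q,s_j)^2.$$

The function $b_i$ is a sum over $S\ni i$ of $w_S$ times a function of $q$ and $(s_l)_{l\in S\setminus\{i\}}$ with bounded derivatives. Hence $\partial_lb_i$, $\partial_l^2b_i$ and $\partial_q\partial_lb_i$ are $O(\kappa_{il})$. For $l\ne m$ we also have $\sum_i|\partial_l\partial_mb_i|\le C\kappa_{lm}$.

It follows that $\partial_l\tilde\Gamma$, $\partial_l^2\tilde\Gamma$ and $\partial_q\partial_l\tilde\Gamma$ are $O(1)$, and that $\partial_q\tilde\Gamma$ and $\partial_q^2\tilde\Gamma$ are $O(n)$. For $l\ne m$ we get $|\partial_l\partial_m\tilde\Gamma|\le C(\kappa+\kappa^2)_{lm}$, where $\kappa^2$ is the matrix square. Put $\tilde\kappa_{lm}=(\kappa+\kappa^2)_{lm}+1/n$. Since $\partial_lq=2s_l/n$,

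$$|\partial_l\Gamma|\le C,\qquad|\partial_l\partial_m\Gamma|\le C(\mathrm{Id}+\tilde\kappa)_{lm}.\tag{12}$$

The symmetric matrix $\tilde\kappa$ has bounded row sums and entries at most $C(\t au+1/n)$.

*Derivatives of the flow.* Let $\pi_{ij}=1$ if $i=j$, and $\pi_{ij}=1/n$ otherwise. Then $\pi^2\le3\pi$ entrywise. Direct differentiation gives, on $Q$,

$$|\partial_ju_l|\le C\pi_{lj},\qquad|\partial_j\partial_mu_l|\le C\pi_{ljm},\qquad\pi_{ljm}:=n^{1-|\{l,j,m\}|},\qquad\sum_l\pi_{ljm}\le3\pi_{jm}.$$

The derivative $J_{li}=\partial M_l/\partial s_i$ solves $dJ_{li}=\sum_j\partial_ju_l(M)J_{ji}\,dB_l$ with $J(0)=\mathrm{Id}$. Put $x(t)=\max_l\|J_{li}(t)\|_{L^4}/\pi_{li}$. The Burkholder–Davis–Gundy and Minkowski inequalities give $x(t)^2\le2+C\int_0^tx^2$. By Gronwall's lemma,

$$\|J_{li}(t)\|_{L^4}\le C\pi_{li}\qquad(t\le T).\tag{13}$$

Fix $i,j$ and let $Y_l=\partial^2M_l/\partial s_i\partial s_j$. Then $Y(0)=0$ and

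$$dY_l=\Big(\sum_m\partial_mu_l\,Y_m+\sum_{m,m'}\partial_m\partial_{m'}u_l\,J_{mi}J_{m'j}\Big)dB_l.$$

By (13), the $L^2$ norms of the second sum are bounded by time-independent numbers whose sum over $l$ is at most $C(\pi^3)_{ij}\le C\pi_{ij}$. Each $\|Y_l(t)\|_{L^2}$ is nondecreasing, since $Y_l$ is a martingale. So $y(t)=\sum_l\|Y_l(t)\|_{L^2}$ satisfies

$$y(t+t')\le y(t)+C\sqrt{t'}\,\big(y(t+t')+\pi_{ij}\big).$$

Iterating with a small constant $t'$ gives $y(T)\le C\pi_{ij}$.

The chain rule, (12) and (13) now give $|\partial_iV|\le C$ and

$$|\partial_i\partial_jV|\le C\pi_{ij}+C\big(\pi(\mathrm{Id}+\tilde\kappa)\pi\big)_{ij}\le C(\mathrm{Id}+\tilde\kappa)_{ij}.$$

Both claims in (b) follow from the bounds on $\tilde\kappa$.

**(c)** Let $M_0=0$. Let $\mathbf Z=(Z_1,\dots,Z_n)$ consist of independent copies of the process in Lemma 2.5, with $Z_i$ driven by $B_i$. We have $\mathbb E|q(\mathbf Z_t)-q_t|^2\le1/n$ and $|q(M_t)-q(\mathbf Z_t)|\le2\|M_t-\mathbf Z_t\|_2/\sqrt n$. Itô's isometry and Gronwall's lemma therefore give $\mathbb E\|M_t-\mathbf Z_t\|_2^2\le C$. By the derivative bounds above,

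$$\mathbb E\Gamma(M_t)\ge\mathbb E\tilde\Gamma(q_t,\mathbf Z_t)-C\sqrt n.$$

The variable $b_i(q_t,\mathbf Z_t)$ is independent of $Z_i$. By (D3), its mean is at least $(\xi''(q_t)-\tau)\,\mathbb Eu(q_t,Z_t)^2$. By Efron–Stein, its variance is at most $C\sum_l\kappa_{il}^2\le C\tau$. Since $\omega(b)\ge\sqrt b-\gamma$,

$$\frac{V(0)}n\ge e^{-\gamma T}\big(\mathrm{ALG}(\xi)-\varepsilon/2\big)-\gamma T\|u\|_\infty-C\big(\tau^{1/4}+n^{-1/2}\big).$$

Choose $\gamma$ small, then $\tau$ small and $n$ large. ∎

### A.4 Proof of Proposition 3.3 and Theorem 3.4

Let $K\ge1$ bound $u$ and all $|\partial_i^2V|$. Apply Proposition 3.1 with accuracy $2\gamma\varepsilon'$, and call its tolerance $\delta_1$. Put $\delta=\delta_1/4$. By Proposition 3.2(b), for small $\tau$ and large $n$ the off-diagonal part of $\lambda\nabla^2V$ has squared Frobenius norm at most $\delta n$. We may therefore absorb it into $\Delta$.

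Take $y_i=-\lambda\partial_i^2V(s)$ and $z_i=u_i(s)$, so that $z$ is supported on $I$. Since $\omega(b)\le\sqrt b$, inequality (4) gives

$$-\lambda\mathcal LV(s)\ge\Gamma(s)-\gamma\varepsilon'n.$$

By Proposition 3.2(a), the left side is at most $\lambda\Gamma(s)-\lambda\gamma V(s)$. As $\Gamma\ge0$ and $\lambda\le1$, we obtain $\lambda V(s)\le\varepsilon'n$. This proves Proposition 3.3.

For Theorem 3.4, take $\varepsilon'=\varepsilon$, $\lambda=1$ and $\Delta=\nabla^2(f-h)(s)$, and decrease the constants so that $\tau\le\delta\le\theta$. Every $\delta$-stationary point then has $V(s)\le\varepsilon n$. If also $(f+V)(s)\ge V(0)$, then $f(s)\ge(\mathrm{ALG}(\xi)-2\varepsilon)n$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

### A.5 Proof of Theorem 3.5

Let $\varepsilon'\le\varepsilon/2$ be small. Work on the event of Proposition 3.3, with $\delta\le\theta/2$ and $\tau\le\delta/4$. Let $s$ be $\delta$-stationary for $\Psi=f+W$, and put

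$$\rho=\|s\|_\infty,\qquad I=\{i:|s_i|\le1-\theta\},\qquad\lambda=\frac{e^{V(s)-\varepsilon n}}{e^{V(s)-\varepsilon n}+e^{R(s)}}.$$

Differentiating (7) gives

$$\begin{aligned}\nabla W&=\lambda\nabla V+(1-\lambda)\nabla R,\\ \nabla^2W&=\lambda\nabla^2V+(1-\lambda)\nabla^2R+\lambda(1-\lambda)(\nabla V-\nabla R)(\nabla V-\nabla R)^\top.\end{aligned}$$

The last term is positive semidefinite, so it may be dropped from Definition 2.1(2). Proposition 3.3 then yields, for large $n$,

$$\|(1-\lambda)(\nabla^2R)_I\|_F\le n^{1/3}\quad\Longrightarrow\quad\lambda V(s)\le\varepsilon'n.\tag{14}$$

We also use $n^{-1/r}\rho\le N\le\rho$, where $n^{-1/r}\to1$. For $s\ne0$,

$$\partial_iN=\frac1n\Big(\frac{s_i}N\Big)^{r-1},\qquad\nabla^2N=\frac{r-1}N\Big[\frac1n\operatorname{diag}\Big(\Big(\frac{s_i}N\Big)^{r-2}\Big)-\nabla N\nabla N^\top\Big].\tag{15}$$

Hölder's inequality gives $\|\nabla N\|_1\le1$ and $\|\nabla^2N\|_*\le2r/N$. Since $\psi$ is constant near zero, $\|\nabla^2R\|_F\le Cnr$ on $Q$.

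**Step 1: $1-\lambda>n^{-3/4}$ and $\rho>\rho_0$.** Suppose $1-\lambda\le n^{-3/4}$. Then (14) applies and gives $V(s)\le2\varepsilon'n\le\varepsilon n$. Since $R\ge0$, this forces $\lambda\le1/2$, a contradiction.

Now suppose $\rho\le\rho_0$. By Proposition 3.2(c) and $R\le\ell n$, we have $V(s)-\varepsilon n-R(s)\ge\varepsilon n/2$. Then $1-\lambda\le e^{-\varepsilon n/2}$, which we have just excluded.

In particular $s\ne0$, and $R=\ell n(1-N^p)$ near $s$. Write $D\varphi=\langle s,\nabla\varphi(s)\rangle$. Homogeneity gives

$$Df=pf,\qquad s^\top\nabla^2f\,s=(p-1)Df,\qquad DR=-p\ell nN^p,\qquad s^\top\nabla^2R\,s=(p-1)DR.$$

By Proposition 3.2(b), $DV$ and $s^\top\nabla^2V\,s$ are $O(n)$. Definition 2.1(1) with $z=0$ gives

$$D\Psi=pf(s)-p\ell nN^p+\lambda(DV-DR)\ge-\delta n.\tag{16}$$

**Step 2: $\lambda|DV-DR|\le(C\varepsilon'+o(1))n$.**

*Case I: $\rho\le1-\theta/2$.* Here Definition 2.1(2) covers all coordinates. Together with (16), it gives

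$$s^\top\nabla^2\Psi\,s-(p-1)D\Psi\le p\delta n.$$

The objective $f$ cancels on the left side, which equals $\lambda(1-\lambda)(DV-DR)^2+O(n)$. By Step 1, $\lambda^2(DV-DR)^2\le Cn^{7/4}$.

*Case II: $\rho>1-\theta/2$.* For large $n$ we have $N\ge1-2\theta/3$, so $|s_i|/N\le1-\theta/3$ for $i\in I$. By (15), every entry of $(\nabla^2R)_I$ is at most $Cr(1-\theta/3)^{r-2}$ in absolute value. This is smaller than any fixed power of $1/n$, so (14) gives $\lambda V(s)\le\varepsilon'n$.

If $V(s)\ge\varepsilon n/2$, then $\lambda\le2\varepsilon'/\varepsilon$. Otherwise $\lambda\le e^{-\varepsilon n/2}$, because $R\ge0$. In both cases the claim follows from $|DV-DR|\le Cn$.

**Step 3: conclusion.** By (16) and Step 2,

$$f(s)\ge\ell nN^p-(\delta+C\varepsilon'+o(1))n.$$

Divide by $\rho^p>\rho_0^p$ and use $N/\rho\ge n^{-1/r}$. For $\varepsilon'$ and $\delta$ small and $n$ large,

$$f(s/\rho)\ge(\ell-\varepsilon)n=(\mathrm{ALG}(\xi)-4\varepsilon)n.$$

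Replace $\varepsilon$ by $\varepsilon/4$. ∎

### A.6 Proof of Proposition 3.6

Both kinds of step stay in $Q$. By Taylor's theorem, the first gains at least $\delta^2n/(8\Theta)$ and the second at least $\delta^3/(3\Theta^2)$. Since $|\Psi|\le\Theta$, the bound on the number of steps follows.

The diffusion matrix $\operatorname{diag}(u_i(s))$ and its first three derivatives are controlled as follows on a neighborhood of $Q$. The derivatives are bounded independently of $n$, as multilinear maps from the Euclidean norm to the Frobenius norm. Gronwall's lemma then bounds the moments of the first three derivatives of the flow. The derivatives of $\Gamma$ and $R$ up to order three are polynomially bounded. Hence so are those of $V$ and $W$, and $\Theta$ is polynomial in $n$.

The Euler scheme for (5) with step $t'$ has root-mean-square error $O(\sqrt{nt'})$, and $\Gamma$ can be evaluated in polynomial time. Sampling therefore computes $V$ to any inverse-polynomial accuracy with high probability. Finite differences give its first two derivatives to such accuracy. Running Algorithm 1 with these estimates and thresholds $\delta/2$ preserves the gains up to constant factors, and it stops only at a $\delta$-stationary point. ∎

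### A.7 Proofs of Corollaries 4.1–4.3

*Max-Cut.* Let $A_{ij}$ be the edge indicators of $G$, and put

$$h(s)=-d^{-1/2}\sum_{i<j}(A_{ij}-d/n)s_is_j.$$

The coefficients are independent, centered and bounded by $d^{-1/2}$, with variance $(1-d/n)/n$. So $h$ is $\tau$-diffuse with $\xi=t^2/2$ and $\Lambda=1$, once $d\ge\tau^{-2}$ and $n$ is large. Moreover,

$$\|\nabla^2(f_{G'}-h)\|_F\le\sqrt{2\eta n}+\sqrt d\le\sqrt{\tau n}$$

for $\eta=\tau/8$ and large $n$. Apply Theorem 3.5 and (3).

*Spin glasses.* Replace by zero every coefficient whose absolute value exceeds $\tau$. With probability $1-o(1)$ nothing changes. The truncated coefficients remain independent and centered, and their variances change by a factor $1-o(1)$. We have $\kappa_{ij}=O(1/n)$, and the left side of (D3) converges uniformly to $\xi''$. So both theorems apply. For the SK model, combine (3) with $\max F/n\to P_*$.

*Constraint satisfaction.* Let $h_a$ be $d^{-1/2}$ times the part of degree at least two of the $a$-th constraint before corruption. Uniform literal signs make its Fourier coefficients centered and pairwise uncorrelated, and they are bounded by $d^{-1/2}$. Since $v_a\le1/d$, condition (D2) holds with $\Lambda=k$ and $\kappa_{ij}\le L/d$. By regularity, the left side of (D3) equals $\xi_P''(t)$. So $h$ is $\tau$-diffuse for large $d$.

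Let $f$ be the multilinear extension of the number of satisfied modified constraints, minus $\hat P(\emptyset)m$, divided by $\sqrt d$. Each changed constraint alters at most $k^2$ Hessian entries, each by at most $Cd^{-1/2}$. Each entry is affected by at most $L$ constraints. Hence

$$\|\nabla^2(f-h)\|_F^2\le CL\eta m/d\le\tau n$$

for small $\eta$. Apply Theorem 3.4 and Proposition 3.6, and note that $\sqrt d\,n=m/\sqrt d$. For $k$-XOR, $f$ is homogeneous of degree $k$, so Theorem 3.5 applies as well. ∎
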